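# The optimal order of convergence for piecewise smooth univariate minimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how fast the maximum of finitely many smooth functions of one variable can be minimised from its values alone. We construct a bracketing method which converges with order $\sqrt2$ per evaluation unless the objective is flat at the limit point. That point may be a kink, a smooth minimum, or a degenerate minimum of unknown multiplicity. On every function, the method needs at most one evaluation more than Golden Section. We then prove that no method, even a randomised one, guarantees a higher order at a kink. For $C^k$ pieces, the optimal order at a kink is the square root of the $k$-step Fibonacci constant. The lower bound holds in any dimension, where $m$ active pieces limit the order to $2^{1/m}$, or to $3^{1/m}$ if gradients are available.

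## 1 Introduction

An exact line search on a non-smooth objective often ends at a kink, which is where interpolation by a single polynomial breaks down. This led Grant-Peters and Hauser [6] to ask for a robust and fast solution of the following problem.

**Problem 1.1.** Let $f=\max(f_1,\dots,f_m)$, where the $f_i$ are smooth on an interval. Locate a local minimiser of $f$, given an oracle which returns only the number $f(x)$.

The standard robust method is Golden Section [7], which divides the length of a bracket by $\phi=(1+\sqrt5)/2$ at each evaluation. Interpolation is faster at a smooth non-degenerate minimum. Brent's method [1] has order about $1.324$, the scheme of Ghosh and Hager [5] converges quadratically with two evaluations per iteration, and polynomials of high degree give orders approaching $\phi$ [13]. These results do not apply at a kink.

Other methods handle kinks by asking more of the oracle. Murray and Overton [11] use the individual pieces, and Lemaréchal and Mifflin [8] use derivatives. In several variables, the superlinear methods of Lewis and Wylie [9] and of Gebken and Ulbrich [4] use derivatives of an active piece.

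Two methods were designed for Problem 1.1 itself. The five-point method of Mifflin and Strodiot [10] has a form of better than linear convergence. The seven-point method of [6] intersects two quadratics, one fitted on each side of the best point. As explained in [6], the error estimates for both depend on how often each end of the bracket is replaced, so neither yields an order of convergence. The only rate proved in [6] is linear.

As for lower bounds, Brent, Winograd and Wolfe [3] showed that root finding with $q$ derivatives has order at most $q+2$. Wang, Chen and Xia [15] recently found the minimax rates for concave root finding under finite smoothness. We know of no result which gives the optimal order at a kink.

We show that the optimal order for Problem 1.1 is $\sqrt2$, and that it costs almost nothing in robustness. Given $\eta>0$, our method keeps its bracket within a factor $1+\eta$ of the Golden Section length on every function (Theorem 4.3). It has order at least $\sqrt2$ whenever $f$ is not flat at the limit point, and for analytic pieces it reaches length $\varepsilon$ after
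$$2\log_2\log(1/\varepsilon)+O(1)$$
evaluations, with a constant depending on $f$ (Corollary 4.5). No method can improve this by more than an additive constant (Corollary 5.3), and flat functions must be excluded (Proposition 5.4). Under the assumption of [6] that the pieces have Lipschitz second derivatives, the optimal order at a kink is $1.3562\ldots$.

The paper is organised as follows. Section 2 introduces brackets and our regularity conditions. Section 3 presents a fast local method, and Section 4 makes it global. Section 5 contains the lower bounds. Two calculations are left to the appendices. Arithmetic is exact throughout, and only evaluations of $f$ are counted.

## 2 Bracketing Methods

Until Section 5, $f$ is a continuous function on $[0,1]$.

**Definition 2.1 (Bracket).** A *bracket* is a triple $\mathcal X=(x^L,x^M,x^R)$ with $x^L<x^M<x^R$ and $f(x^L)\ge f(x^M)\le f(x^R)$. Its length is $b(\mathcal X)=x^R-x^L$, and its *arms* are $x^M-x^L$ and $x^R-x^M$.

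Every bracket contains a local minimiser. After each evaluation $f(y)$ we update the bracket as follows.

- If $y\notin(x^L,x^R)$ or $y=x^M$, nothing changes.
- Otherwise, if $f(y)\ge f(x^M)$, then $y$ replaces the endpoint on its own side.
- Otherwise, $x^M$ replaces the endpoint on the side opposite to $y$, and $y$ becomes the middle point.

Thus $x^M$ is always the only evaluated point in $(x^L,x^R)$. We start from a bracket $\mathcal X_0$ with endpoints $0$ and $1$, and write $\mathcal X_n$ for the bracket after $n$ further evaluations.

**Lemma 2.2.** *Suppose that $b(\mathcal X_n)\to0$, and let $x^*$ be the common point of the brackets. Then $f(x^*)\le f(x_n^M)$ and $x_n^L<x^*<x_n^R$ for all $n$. In particular, each endpoint is replaced infinitely often.*

*Proof.* The values $f(x_n^M)$ are non-increasing and tend to $f(x^*)$. If $x^*$ were an endpoint of $\mathcal X_n$, then $f(x^*)\ge f(x_n^M)$, so the middle value would never decrease again. The middle point would then never move, giving $x^*=x_n^M$, a contradiction. ∎

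**Definition 2.3 (Order).** A positive sequence $\varepsilon_n\to0$ has *order* $\liminf_n(\log(1/\varepsilon_n))^{1/n}$. For $2\le k\le\infty$, let $\tau_k>1$ be the solution of $\sum_{l=1}^k\tau^{-l}=1$.

The orders which appear below are the square roots of these constants.

| $k$ | $2$ | $3$ | $4$ | $\infty$ |
|---|---|---|---|---|
| $\tau_k$ | $1.6180$ | $1.8393$ | $1.9276$ | $2$ |
| $\sqrt{\tau_k}$ | $1.2720$ | $1.3562$ | $1.3884$ | $1.4142$ |

Our analysis needs only one-sided expansions of $f$ at a single point.

**Definition 2.4 (Multiplicity and Depth).** Let $p\ge1$ be an integer. We say that $f$ has *multiplicity* $p$ at $x^*$ if the functions
$$g_\pm(t)=\frac{f(x^*\pm t)-f(x^*)}{t^p}$$
have finite limits $a_\pm\ge0$ as $t\downarrow0$, not both zero. If $p=1$ and both limits are positive, we call $x^*$ a *corner*.

We say that $f$ also has *depth* $r\ge1$ if there are constants $M_r,\bar t>0$ and polynomials $P_\pm$ of degree less than $r$ such that
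$$|g_\pm(t)-P_\pm(t)|\le M_rt^r\qquad(0<t\le\bar t).$$
It has *analytic depth* if this holds for every $r$, with a common $\bar t$ and with $M_r\le M^r$ for some $M$.

Depth $r$ implies every smaller depth. We call $f$ *flat* at $x^*$ if $f(x)-f(x^*)=O(|x-x^*|^s)$ for every $s$.

**Lemma 2.5.** *Let $f=\max_if_i$, and let $x^*$ be as in Lemma 2.2.*

1. *If $f$ has multiplicity $p$ at $x^*$ and each $f_i^{(p+r-1)}$ is Lipschitz, then $f$ has depth $r$.*
2. *If the $f_i$ are $C^\infty$, then either $f$ is flat at $x^*$, or it has a multiplicity and every depth.*
3. *If the $f_i$ are analytic, then either $f$ is constant near $x^*$, or it has a multiplicity and analytic depth.*

*Proof.* Replacing the $f_i$ by their Taylor polynomials of degree $s-1$ changes $f(x^*\pm t)$ by $O(t^s)$. Close to $x^*$ on a given side, the maximum of these polynomials coincides with one of them. Taking $s=p+r$ proves 1.

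For 2, suppose that $f$ is not flat, and let $p$ be the largest integer with $f(x)-f(x^*)=O(|x-x^*|^p)$. The same expansion shows that $a_\pm$ exist and are not both zero. They are non-negative because the endpoints approach $x^*$ from both sides with values at least $f(x^*)$. Now apply 1.

In case 3, $f$ coincides with a single analytic piece on each side of $x^*$, and Cauchy's estimates give $M_r\le M^r$. ∎

## 3 Static Straddling Method

As in [6, 10], we build one model on each side of the minimiser and intersect them. We make two changes. First, we evaluate $f$ at two points which straddle the intersection, so that both models receive new data in every round. Second, we adapt the models to the multiplicity.

**Definition 3.1 (Model Function).** Let $y_0,\dots,y_r$ be distinct nodes, and let $z$ lie outside their convex hull. The *model with exponent $p$* is
$$Q(z)=\frac{\sum_i\beta_i|y_i-z|^{-p}f(y_i)}{\sum_i\beta_i|y_i-z|^{-p}},\qquad\beta_i=\prod_{l\ne i}(y_i-y_l)^{-1}.$$

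The denominator is an $r$th divided difference of $y\mapsto|y-z|^{-p}$, and so is not zero. The model is unaffected by reflecting the axis.

*Remark.* For $p=1$ this is the barycentric formula for the interpolating polynomial [2]. In general, $Q(z)$ is the number $c$ for which the data fit $c+|y-z|^pP(y)$ with $\deg P<r$. It therefore predicts the minimum value, on the hypothesis that the minimiser is $z$. We look for the point at which the two sides make the same prediction.

Fix a *memory* $k$ with $2\le k\le\infty$. Call a bracket *admissible* if $\theta=(8b(\mathcal X))^{1/4}$ satisfies $\theta\le1/3$ and $x^M\pm\theta^3\in[0,1]$. As in the trust-region method of [4], the radii are prescribed in advance. With $r_j=\min(j,k-1)$, they are
$$\delta_j=\theta^{2+e_j},\qquad e_0=1,\qquad e_{j+1}=1+\sum_{i=j-r_j}^je_i .$$
We have $e_j=2^j$ for $j\le k$, and hence $e_j\ge\tau_k^j$ for all $j$ by induction. Moreover $\delta_1=8b(\mathcal X)$, $\delta_{j+1}\le\theta\delta_j$, and
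$$\prod_{i=j-r_j}^j\delta_i=\theta^{2r_j-1}\delta_{j+1}\le\theta^{r_j}\delta_{j+1}\qquad(j\ge1).\tag{3.1}$$

**Algorithm 1: Static Straddling Method (SSM).** Given an admissible bracket, compute $\theta$, keep it fixed, and set $z_0=z_1=x^M$. Update the bracket after every evaluation.

*Round $0$.* Evaluate $f(z_0\pm\delta_0)$. Let $\hat p$ be a nearest integer to
$$\frac{\log\big(\max_\pm f(z_0\pm\delta_0)-f(z_0)\big)}{\log\delta_0}.$$
Stop if $\hat p$ is undefined or less than $1$.

*Round $j=1,2,\dots$*

1. Evaluate $f(z_j\pm\delta_j)$. Stop if $b(\mathcal X)>2\delta_{j-1}$.
2. Let $Q^L$ and $Q^R$ be the models with exponent $\hat p$ and nodes $z_i-\delta_i$ and $z_i+\delta_i$ respectively, where $j-r_j\le i\le j$. Put $D_j=Q^R-Q^L$.
3. Stop unless $D_j(z_j-\delta_j/4)<0<D_j(z_j+\delta_j/4)$.
4. Let $z_{j+1}$ be a zero of $D_j$ between these two points.

Since $\theta\le1/3$, the intervals $[z_j-\delta_j,z_j+\delta_j]$ are strictly nested in $[0,1]$. The models are therefore well defined. For $k=3$, $\hat p=1$ and $j\ge2$, they are the quadratics of [6] without the adjustment term.

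The test in step 1 forces progress for as long as the SSM runs, whatever the function.

**Lemma 3.2.** *After the $i$th evaluation of a run of the SSM which starts from a bracket of length $h$,*
$$b(\mathcal X)\le\phi^{12-i}h,\tag{3.2}$$
$$\log\frac1{b(\mathcal X)}\ge\frac18\,\tau_k^{\,i/2-3}\log\frac1h.\tag{3.3}$$

*Proof.* Suppose that the evaluation belongs to round $j$, so that $i\le2j+2$. We always have $b(\mathcal X)\le h$. If $j\ge2$, the test in round $j-1$ also gives $b(\mathcal X)\le2\delta_{j-2}$.

Since $\delta_2=8h\theta^2\le8h/9$, for $j\ge5$ we obtain $b(\mathcal X)\le3^{5-j}h\le\phi^{10-2j}h$. The last bound is trivial for $j<5$, and (3.2) follows.

The bound (3.3) is trivial for $j\le1$. For $j\ge2$ it follows from $2\delta_{j-2}\le\theta^{e_{j-2}}$, from $e_{j-2}\ge\tau_k^{i/2-3}$, and from $\theta\le h^{1/8}$, which holds because $h\le1/64$. ∎

It remains to show that the SSM does not stop. The next lemma, proved in Appendix A, describes the right-hand model. The left-hand version follows by reflection.

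**Lemma 3.3.** *Let $f$ have multiplicity $p$ and depth $r$ at $x^*$. Let $Q$ be the model with exponent $p$ and nodes $x^*+t_0,\dots,x^*+t_r$. Suppose that $0<t_{i+1}\le\kappa t_i$ and $t_0\le\kappa$, where $\kappa\le\min(\bar t,1/16)$. Then for $|s|\le t_r/2$,*
$$Q(x^*+s)-f(x^*)=\mu\,(a_++\sigma)\,s\,t_r^{p-1}+E,$$
*where*
$$C^{-1}\le\mu\le C,\qquad|\sigma|\le C(a_++M_1)\kappa,\qquad|E|\le CM_r\,t_r^{p-1}\,t_0t_1\cdots t_r .$$
*The constant $C$ depends only on $p$.*

**Theorem 3.4.** *Let $f$ have multiplicity $p$ at $x^*$. Consider runs of the SSM all of whose brackets contain $x^*$.*

1. *Suppose that $k<\infty$ and $f$ has depth $k-1$, or that $k=\infty$ and $f$ has analytic depth. Then a run which starts from a sufficiently short bracket never stops.*
2. *Suppose that $k=\infty$ and $f$ has depth $J$. Then a run which starts from a sufficiently short bracket completes rounds $0,\dots,J$.*

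*Proof.* Since $|z_0-x^*|\le\theta\delta_0/8$, we have
$$\max_\pm f(z_0\pm\delta_0)-f(z_0)=\big(\max(a_-,a_+)+o(1)\big)\delta_0^p\qquad(\theta\to0).$$
Hence $\hat p=p$ for small $\theta$. We now prove by induction that
$$|z_j-x^*|\le\delta_j/8.\tag{3.4}$$
This holds for $j=0,1$. Assume it up to some $j\ge1$, with $j\le J$ in case 2, and put $r=r_j$.

For $i\le j$, the nodes $z_i\pm\delta_i$ lie on opposite sides of $x^*$, at distances between $\frac78\delta_i$ and $\frac98\delta_i$ from it. If $x^L<z_{j-1}-\delta_{j-1}$ after the evaluations of round $j$, then two evaluated points lie in $(x^L,x^*)$, which is impossible. The same argument applies on the right, so the test in step 1 is passed.

Let $|z-z_j|\le\delta_j/4$ and $s=z-x^*$. Then $|s|\le\frac38\delta_j$, and Lemma 3.3 applies on both sides with $\kappa=2\theta$. On the left, $s$ is replaced by $-s$. Subtracting the two expansions and using (3.1), we get
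$$\delta_j^{1-p}D_j(z)=\tilde\mu(z)\,s+\tilde E(z),\qquad\tilde\mu(z)\ge\gamma,\qquad|\tilde E(z)|\le CM_r(2\theta)^r\delta_{j+1}.$$
Here the bound on $\tilde\mu$ holds for small $\theta$ because $a_\pm\ge0$ and $a_-+a_+>0$. The positive constants $\gamma$ and $C$ do not depend on $j$ or $\theta$.

In both cases of the theorem, $M_r(2\theta)^r\to0$ as $\theta\to0$, uniformly over the values of $r$ which occur. So for small $\theta$, $D_j(z)$ has the sign of $s$ whenever $|s|\ge\delta_{j+1}/16$. The points $z_j\pm\delta_j/4$ lie on opposite sides of $x^*$, at distance at least $\delta_j/8$. Hence the test in step 3 is passed, and $|z_{j+1}-x^*|\le\delta_{j+1}/16$. ∎

*Remark.* The proof shows that it is enough to find the zero in step 4 to within $\delta_{j+1}/16$. Bisection does this without evaluating $f$.

## 4 Dynamic Straddling Method

We cannot tell in advance when a bracket is short enough for Theorem 3.4, so the SSM has to be tried repeatedly. Each failure may waste evaluations, and the number of failures has no bound independent of $f$. We therefore call the SSM only when we are far enough ahead of Golden Section to pay for a failure. Oliveira and Takahashi [12] spend a lead over bisection in a similar way for root finding. The difficulty here is to build up the lead without knowing the multiplicity.

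**Definition 4.1 (Frame).** A triple is *golden* if its arms are in the ratio $\phi$. A *frame* for $\mathcal X$ is a golden triple $\mathcal G$ with middle point $x^M$. Its endpoints need not have been evaluated.

The arms of a frame are $\phi^{-2}b(\mathcal G)$ and $\phi^{-1}b(\mathcal G)$. If $\mathcal X$ has arms $u\le v$, then a shortest frame enclosing $\mathcal X$ has length
$$\Phi(\mathcal X)=\max(\phi^2u,\phi v)\le\phi\,b(\mathcal X).$$
We call it the *minimal frame*, choosing either orientation if there are two.

**Definition 4.2 (Golden Step).** Let $y$ be the reflection of $x^M$ in the midpoint of the endpoints of $\mathcal G$. If $y\in(x^L,x^R)$, evaluate $f(y)$ and apply the update of Section 2 to both $\mathcal X$ and $\mathcal G$. Otherwise make no evaluation, and let $y$ replace the endpoint of $\mathcal G$ on its own side.

A golden step produces a frame of length $b(\mathcal G)/\phi$, and an enclosing frame remains enclosing. Once a golden step has replaced an endpoint of $\mathcal X$, that endpoint is shared with $\mathcal G$, and further golden steps keep it shared.

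We gain on Golden Section by contracting the frame slightly. This is a wager that the minimiser is not close to an endpoint. To decide when to place it, we use
$$\omega(\mathcal X)=\max\big(f(x^L),f(x^R)\big)-f(x^M).$$
Let $p_1,p_2,\dots$ be the sequence $1,1,2,1,2,3,\dots$, which contains each positive integer infinitely often. Given $\eta\in(0,1]$, put
$$\Pi_N=(1+\eta)^{1-1/N},\qquad\epsilon_N=\phi^{-N-2}\Big(\frac{\Pi_{N+1}}{\Pi_N}-1\Big)\in(0,\phi^{-N}).$$

**Algorithm 2: Dynamic Straddling Method (DSM).** Let $\mathcal G$ be the minimal frame of $\mathcal X_0$, and set $\Phi_0=\Phi(\mathcal X_0)$ and $N=1$. Let $n$ count the evaluations. In each pass, carry out the first action which applies.

- **(A)** If $\mathcal X$ is admissible and $b(\mathcal G)\le\Phi_0\phi^{-n-13}$, run the SSM. If it stops, reset $\mathcal G$ to the minimal frame.
- **(B)** If $\mathcal G=\mathcal X$ and $\omega(\mathcal X)\ge b(\mathcal X)^{p_N}/N$, contract $\mathcal G$ about $x^M$ by the factor $1-\epsilon_N$ and take $N$ golden steps. If then $\mathcal G\ne\mathcal X$, reset $\mathcal G$ to the minimal frame and increase $N$ by one.
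- **(C)** Take one golden step. Increase $N$ by one if this pass and the previous one were both of type C, both began with $\mathcal G=\mathcal X$ and the present value of $N$, and replaced different endpoints.

Thus $N$ increases when a wager is lost, and when a good opportunity for one was missed.

### 4.1 Theoretical Convergence of the DSM

**Theorem 4.3.** *For every $f$, every memory $k$ and every $n$, the DSM satisfies*
$$b(\mathcal X_n)\le(1+\eta)\,\Phi_0\,\phi^{-n}.$$
*In particular, if $\mathcal X_0$ is golden and $\eta\le\phi-1$, it reaches any given bracket length at most one evaluation later than Golden Section.*

*Proof.* We show that every pass begins with an enclosing frame satisfying
$$b(\mathcal G)\le\Pi_N\Phi_0\phi^{-n},\tag{4.1}$$
and that the claimed bound holds during the pass. This is true initially, and a pass of type C clearly preserves it. For the other types, let $h$ be the length of the bracket at the start of the pass.

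After $i$ evaluations in a pass of type A, (3.2) gives $\Phi(\mathcal X)\le\phi^{13-i}h$. By the entry condition, this is at most $\Phi_0\phi^{-n}$ for the current value of $n$.

In a pass of type B the frame lies inside the bracket, so every step makes an evaluation. After $i\le N$ steps the frame has length $(1-\epsilon_N)\phi^{-i}h$, and the bracket extends beyond it by at most $\epsilon_Nh$ in total. Dilating the frame so as to add $\phi^2\epsilon_Nh$ to its length adds at least $\epsilon_Nh$ to each arm. Therefore
$$\Phi(\mathcal X)\le\phi^{-i}h+\phi^2\epsilon_Nh\le\frac{\Pi_{N+1}}{\Pi_N}\phi^{-i}h\le\Pi_{N+1}\Phi_0\phi^{-n}.$$
This gives the claimed bound during the pass, and restores (4.1) if $N$ increases. If $N$ does not increase, then $\mathcal G=\mathcal X$ has length less than $\phi^{-N}h$, and (4.1) holds again.

Finally, a pass without an evaluation shrinks a frame which encloses a fixed bracket. Only finitely many such passes can occur in a row, so $\mathcal X_n$ is defined for all $n$. ∎

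The brackets therefore converge to a point $x^*$, to which Lemma 2.2 applies. We can now state our main upper bound.

**Theorem 4.4.** *Suppose that $f$ has a multiplicity at the limit point $x^*$ of the DSM.*

1. *If $k<\infty$ and $f$ has depth $k-1$, or if $k=\infty$ and $f$ has analytic depth, then there is $c>0$ such that $b(\mathcal X_n)\le\exp(-c\,\tau_k^{n/2})$ for all large $n$.*
2. *If $k=\infty$ and $f$ has every depth, then $b(\mathcal X_n)$ has order at least $\sqrt2$.*

Together with Lemma 2.5, this solves Problem 1.1.

**Corollary 4.5.** *Apply the DSM to $f=\max(f_1,\dots,f_m)$.*

1. *If $k=\infty$, the $f_i$ are $C^\infty$ and $f$ is not flat at $x^*$, then the order is at least $\sqrt2$.*
2. *If $k=\infty$, the $f_i$ are analytic and $f$ is not constant near $x^*$, then $b(\mathcal X_n)\le\exp(-c\,2^{n/2})$ for some $c>0$ and all large $n$.*
3. *If $k<\infty$, the $f_i^{(k-1)}$ are Lipschitz and $x^*$ is a corner, then $b(\mathcal X_n)\le\exp(-c\,\tau_k^{n/2})$ for some $c>0$ and all large $n$.*

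*Remark.* Neither convexity nor unimodality is assumed. If $f$ is constant near $x^*$, then $x_n^M$ is itself a local minimiser for all large $n$.

### 4.2 Proof of Theorem 4.4

In this subsection, $f$ has multiplicity $p$ and depth at least $1$ at $x^*$. We first show that $\omega$ detects whether $x^*$ is close to an endpoint.

**Lemma 4.6.** *There is $\gamma>0$ with the following property. Let $\mathcal X$ be a golden bracket of length $h$ containing $x^*$, let $\ell$ be the distance from $x^*$ to the nearer endpoint, and let $1\le N\le\gamma/h$.*

1. *If $\ell\ge\phi^{-3}h$, then $\omega(\mathcal X)\ge\gamma h^p$.*
2. *If $\omega(\mathcal X)\ge h^p/N$, then $\ell\ge\gamma h/N$.*

*Proof.* Put $\ell_-=x^*-x^L$, $\ell_+=x^R-x^*$ and $B=\max_\pm a_\pm\ell_\pm^p$. The larger endpoint value is $f(x^*)+B+O(h^{p+1})$.

The point $x^M$ lies between $x^*$ and one endpoint, at distance at least $\phi^{-2}h$ from that endpoint. Its distance from $x^*$ is thus at most $\phi^{-1}\ell_\pm$, with the corresponding sign. It follows that
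$$\phi^{-2}B-O(h^{p+1})\le\omega(\mathcal X)\le B+O(h^{p+1}).$$
The first inequality proves 1.

For 2, we may assume by symmetry that $\ell=\ell_-$. Taking $\gamma\le1/25$, we may also assume that $\ell\le h/25$. Then $x^M-x^*\ge h/3$, and $f(x^M)\le f(x^L)$ gives $a_+(h/3)^p\le a_-\ell^p+O(h^{p+1})$. Hence
$$h^p/N\le\omega(\mathcal X)\le3^pa_-\,\ell\,h^{p-1}+O(h^{p+1}).$$
If $Nh$ is small, the last term is at most $h^p/(2N)$, and 2 follows. ∎

**Lemma 4.7.** *The counter $N$ is eventually constant.*

*Proof.* A pass which increases $N$ makes an evaluation, so $n\ge N-1$. Theorem 4.3 then gives $b(\mathcal X)\le2\Phi_0\phi^{1-N}$.

If $N$ were unbounded, it would take a value for which
$$p_N=p,\qquad N\ge1/\gamma,\qquad2N\Phi_0\phi^{1-N}\le\gamma,\qquad2\phi^{-N}<\gamma/N.$$
Lemma 4.6 applies to every golden bracket met at this value. We show that $N$ cannot increase again.

Suppose that it increases in a pass of type C. Let $h$ be the length at the start of the first of the two passes involved. These passes move the two endpoints inwards by $\phi^{-2}h$ and $\phi^{-3}h$, so $\ell\ge\phi^{-3}h$ at that time. Then $\omega(\mathcal X)\ge h^p/N$, and the first pass could not have been of type C.

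In a pass of type B, we start with $\ell\ge\gamma h/N$. The pass ends with a bracket which contains $x^*$ and has length at most $(\phi^{-N}+\epsilon_N)h<\ell$. Both endpoints have therefore been replaced. So $\mathcal G=\mathcal X$, and $N$ does not increase. ∎

**Lemma 4.8.** *Either some run of the SSM never stops, or there are infinitely many runs.*

*Proof.* Suppose not. From some point on, $N$ is constant and all passes are of type B or C. While $\mathcal G\ne\mathcal X$ they are of type C. Both endpoints are replaced infinitely often, so we reach $\mathcal G=\mathcal X$, and this holds at the start of every later pass.

Infinitely many passes are of type B. Otherwise two consecutive passes of type C would replace different endpoints and increase $N$. Each pass of type B multiplies $\phi^nb(\mathcal G)$ by the constant $1-\epsilon_N$, and passes of type C leave this quantity unchanged. Hence $\phi^nb(\mathcal G)\to0$.

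All sufficiently late brackets are admissible, since $0<x^*<1$. So action A eventually applies, a contradiction. ∎

*Proof of Theorem 4.4.* If some run of the SSM never stops, then (3.3) gives the bound in 1, and hence also 2. Otherwise there are infinitely many runs by Lemma 4.8, and the lengths of their starting brackets tend to zero. Under the hypotheses of 1, this contradicts Theorem 3.4.

Under the hypotheses of 2, Theorem 3.4 shows that the number $i$ of evaluations in a run tends to infinity. For $k=\infty$, (3.3) reads
$$\log\frac1{b(\mathcal X)}\ge2^{i/2-6}\log\frac1h.\tag{4.2}$$
If $i\ge22$, then $2^{i/2-6}\ge i+2$, so the run ends with $\Phi(\mathcal X)\le\phi h^{i+2}\le\phi^{-i}h$. The inequality required for action A therefore still holds. Consequently, after some evaluation $n_0$, the runs follow one another without interruption.

Let $R(n)$ be the number of these runs begun by evaluation $n$. Then $R(n)=o(n)$. Applying (4.2) to each of them, including the current one, gives
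$$\log\frac1{b(\mathcal X_n)}\ge2^{(n-n_0)/2-6R(n)}\log\frac1{b(\mathcal X_{n_0})}.$$
Hence the order is at least $\sqrt2$. ∎

## 5 Lower Bounds

### 5.1 Optimality of the DSM

We now show that the rates above cannot be improved. The reason is that a corner can be located only as accurately as the less well known piece allows, while each evaluation reveals the value of just one piece. The argument works in any dimension and with a stronger oracle, so we give it in that generality.

Let $F=\max(F_1,\dots,F_m)$ on $[0,1]^d$, where $m\ge2$, and let $|\cdot|$ be the maximum norm. At a query $x$, the *oracle of order $q\ge0$* returns the least index $i$ with $F_i(x)=F(x)$, together with the derivatives of $F_i$ at $x$ of orders $0,\dots,q$.

After $n$ answers, a *method* produces an estimate $\hat x_n$ and a new query $x_{n+1}$ in $[0,1]^d$. These are arbitrary Borel functions of the answers and of an independent random seed.

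Fix $k$ with $\max(2,q+1)\le k\le\infty$, and define
$$c_l=\min\big(q+1,\ \max(0,\,k-(q+1)(l-1))\big)\qquad(l\ge1).$$
These numbers are non-increasing and sum to $k$. Let $\tau_{k,q}>1$ solve $\sum_lc_l\tau^{-l}=1$. In particular,
$$\tau_{k,0}=\tau_k,\qquad\tau_{\infty,q}=q+2.$$
Given a finite list $Y$ of points and a point $y\notin Y$, let $\rho_1\le\rho_2\le\cdots$ be the distances from $y$ to the points of $Y$, followed by ones. Put
$$A(y;Y)=\sum_lc_l\log(1/\rho_l).$$

As in [3], we use perturbations which vanish at the earlier queries. For finite smoothness we localise them by a cut-off function, as is also done in [15]. The following lemma is proved in Appendix B.

**Lemma 5.1.** *There are smooth functions $\psi_\nu$ and a constant $C_0$ with the following properties.*

1. *If the $\xi_\nu$ are independent standard Gaussians, then $G=\sum_\nu\xi_\nu\psi_\nu$ converges almost surely in $C^k([0,1]^d)$. For $k=\infty$, the sum is entire.*
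2. *Let $Y$ have at most $n$ points and let $y\notin Y$. There is a finite sum $u=\sum_\nu u_\nu\psi_\nu$ with $\sum_\nu u_\nu^2\le1$, whose derivatives of orders $0,\dots,q$ vanish on $Y$, and which satisfies*
$$|u(y)|\ge v_n(y;Y):=\frac{\exp\big(-A(y;Y)-C_0(n+1)^2\big)}{(1+A(y;Y))^2}.$$

**Theorem 5.2.** *Let $f_1,\dots,f_m\in C^k([0,1]^d)$ and $\lambda>0$. Put $F_i=f_i+\lambda G_i$, where the $G_i$ are independent copies of $G$. For any method using the oracle of order $q$, the following holds with probability one. For every $x^*$ with $F_1(x^*)=\dots=F_m(x^*)$, there is $C<\infty$ such that*
$$|\hat x_n-x^*|\ge\exp\big(-C\,\tau_{k,q}^{\,n/m}\big)\qquad\text{for all }n.$$

The bound thus holds for almost every perturbation of any given problem. We prove it in Section 5.2.

**Corollary 5.3.** *Let $2\le k\le\infty$. For every method for Problem 1.1, randomised or not, there are strongly convex $C^k$ functions $F_1,F_2$ on $[0,1]$, entire if $k=\infty$, with the following property. The minimiser $x^*$ of $\max(F_1,F_2)$ is a corner, and almost surely there is $C<\infty$ such that*
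$$|\hat x_n-x^*|\ge\exp(-C\,\tau_k^{n/2})\qquad\text{for all }n.$$
*Hence all three rates in Corollary 4.5 are optimal, up to the value of $c$.*

*Proof.* Take $f_1=(x-2)^2$ and $f_2=(x+1)^2$. For small $\lambda$, there is positive probability that both $\lambda G_i$ and their first two derivatives are bounded by $1/2$. On this event $F_1$ and $F_2$ are strongly convex, $F_1'<0<F_2'$, and their graphs cross in $(0,1)$. Apply Theorem 5.2 with $q=0$, and use Fubini's theorem to fix one such pair. ∎

*Remark.* With $q$ derivatives, the optimal local order at a corner of two analytic pieces is $\sqrt{q+2}$. In particular it is $\sqrt3$ for the oracle of [8]. To attain it, run the SSM with $e_j=(q+2)^j$, taking as models the Hermite interpolants at all the nodes on each side. Put $L=(q+1)(j+1)\ge2$. The Hermite remainder formula and Cauchy's estimates bound the error of each model on $|z-z_j|\le\delta_j/4$ by
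$$C^L\prod_{i\le j}\delta_i^{q+1}=(C\theta^2)^L\theta^{-3}\delta_{j+1}\le C^2\theta\,\delta_{j+1}$$
for small $\theta$. The induction (3.4) then proceeds as before.

*Remark.* In several variables, Theorem 5.2 shows that $m$ active pieces require at least $m\log_{q+2}\log(1/\varepsilon)-O(1)$ oracle calls. So the number of calls per superlinear step in methods such as [4, 9] must grow at least linearly with the number of active pieces.

Finally, we show that flat functions admit no superlinear deterministic method.

**Proposition 5.4.** *For every deterministic method for Problem 1.1, there is a $C^\infty$ function on $[0,1]$ with a unique local minimiser $x^*$ such that $|\hat x_n-x^*|\ge9^{-n-1}$ for all $n$.*

*Proof.* Let $I_0=[0,1]$. Given $I_n$ and the first $n$ answers, choose a third of $I_n$ whose interior contains neither $\hat x_n$ nor $x_{n+1}$. Let $I_{n+1}$ be the middle third of that third. Let $\chi_n$ be a smooth function which is $0$ outside $I_n$, is $1$ on $I_{n+1}$, and is strictly monotone on each of the two intervals in between. We take it to be an affine copy of one of three fixed functions.

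The function $f=-\sum_ne^{-n^2}\chi_n$ is $C^\infty$, because $\|\chi_n^{(r)}\|_\infty=O(9^{nr})$. Since $x_{n+1}\notin I_{n+1}$, the value $f(x_{n+1})$ depends only on $\chi_0,\dots,\chi_n$, so the construction is consistent. The function is strictly monotone on either side of the common point $x^*$ of the intervals, and $|\hat x_n-x^*|\ge|I_{n+1}|$. ∎

### 5.2 Proof of Theorem 5.2

By conditioning on the seed, we may assume that the method is deterministic. Write $\tau=\tau_{k,q}$ and $\Delta=\max_iF_i-\min_iF_i$. Let $Y_n^i$ be the list of those among the first $n$ queries which returned the index $i$.

**Lemma 5.5.** *Almost surely there is $\zeta>0$ such that*
$$\Delta(y)\ge\zeta\lambda(2m)^{-n}\,v_n(y;Y_n^i)$$
*for all $n\ge0$, all $i$, and all $y\in\{x_{n+1},\hat x_n\}\setminus Y_n^i$.*

*Proof.* Fix a word $(i_1,\dots,i_n)\in\{1,\dots,m\}^n$. Consider the simulated run in which query $l$ is answered with the index $i_l$ and the derivatives of $F_{i_l}$, whether or not that piece is the largest.

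In this run, each number returned is a constant plus a linear functional of the Gaussian coefficients, and the functional is determined by the earlier answers. Condition on the answers one at a time, as is standard for Gaussian measures [14]. The coefficients remain Gaussian, and their covariance becomes the orthogonal projection onto the complement of the observed functionals.

The point $y$ and the list $Y_n^i$ are determined by the answers. If $y\notin Y_n^i$, take $u$ from Lemma 5.1 and regard it as a perturbation of $G_i$ alone. Its coefficient vector has norm at most $1$ and is orthogonal to all the observed functionals. So for $i'\ne i$, the variable $F_i(y)-F_{i'}(y)$ is conditionally Gaussian, with standard deviation at least $\lambda v_n(y;Y_n^i)$. For fixed $\zeta$, the inequality of the lemma therefore fails in this run with probability at most $\zeta(2m)^{-n}$.

The true run coincides with one of the $m^n$ simulated runs. Summing over the words, over $i$, over the two choices of $y$ and over $n$, the probability of any failure is at most $4m\zeta$. Let $\zeta\to0$. ∎

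Fix an outcome for which Lemma 5.5 holds, and a point $x^*$ with $\Delta(x^*)=0$. Constants $C$ may now depend on both. No query equals $x^*$, since the first such query would violate the lemma. Put
$$s(y)=\log(1/|y-x^*|),\qquad A_n^i=A(x^*;Y_n^i).$$

**Lemma 5.6.** *For all $n$, all $i$ and $y\in\{x_{n+1},\hat x_n\}$, we have $s(y)\le A_n^i+C(n+1)^2$.*

*Proof.* If $|y-x^*|\ge\frac12|x-x^*|$ for some $x\in Y_n^i$, then $s(y)\le A_n^i+\log2$. Otherwise $|y-x|\ge\frac12|x-x^*|$ for all $x\in Y_n^i$. In that case $y\notin Y_n^i$ and
$$A(y;Y_n^i)\le A_n^i+(q+1)n\log2.$$
Since $\Delta(y)\le C|y-x^*|$, Lemma 5.5 shows that in either case
$$s(y)\le A_n^i+2\log(1+A_n^i)+C(n+1)^2.\tag{5.1}$$
Let $S_n=\sum_{l\le n}s(x_l)$. Then $A_n^i\le(q+1)S_n$, so (5.1) gives $S_{n+1}\le(3q+4)S_n+C(n+1)^2$. Hence $\log(1+A_n^i)\le C(n+1)$, and the logarithm in (5.1) can be absorbed into the last term. ∎

*Proof of Theorem 5.2.* Define $w_l=\sum_{j\ge1}c_{l+j-1}\tau^{-j}$. Then
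$$1=w_1\ge w_2\ge\dots\ge0,\qquad\tau w_l=c_l+w_{l+1}.$$
Let $s_{(1)}\ge s_{(2)}\ge\cdots$ be the values of $s$ on $Y_n^i$, followed by zeros. Then $A_n^i=\sum_lc_ls_{(l)}$, and we put
$$W_n^i=\sum_lw_ls_{(l)},\qquad\mu_n=\min_iW_n^i,\qquad P_n=\prod_{i=1}^mW_n^i.$$
These quantities are non-decreasing in $n$. Since $A_n^i\le\tau W_n^i$, Lemma 5.6 gives
$$\max\big(s(x_{n+1}),s(\hat x_n)\big)\le\tau\mu_n+C(n+1)^2.\tag{5.2}$$

Suppose that query $n+1$ returns the index $i$. Only $W^i$ changes. Its new value is monotone in $s(x_{n+1})$, which we may replace by the upper bound $A_n^i+C(n+1)^2$. This bound is at least $s_{(1)}$, so
$$W_{n+1}^i\le A_n^i+C(n+1)^2+\sum_lw_{l+1}s_{(l)}=\tau W_n^i+C(n+1)^2.$$

There are two cases. If $\mu_n\ge(n+1)^4$, the last inequality gives $P_{n+1}\le\tau(1+C(n+1)^{-2})P_n$. If $\mu_n<(n+1)^4$, then (5.2) gives $s(x_l)\le C(n+1)^4$ for all $l\le n+1$, and so $P_{n+1}\le C(n+1)^{5m}$. In both cases,
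$$\frac{P_{n+1}}{\tau^{n+1}}\le\max\left(C,\ \Big(1+\frac C{(n+1)^2}\Big)\frac{P_n}{\tau^n}\right).$$
Hence $P_n\le C\tau^n$, and $\mu_n\le P_n^{1/m}\le C\tau^{n/m}$. The theorem now follows from (5.2). ∎

## 6 Conclusion

For piecewise smooth functions which are not flat at the solution, the optimal order of derivative-free univariate minimisation is $\sqrt2$. The DSM attains it without knowing the number of pieces, any Lipschitz constant, or the type of the minimum. It does so while staying within an arbitrarily small factor of Golden Section on every function.

The optimality is a statement about corners, and hence about the class as a whole. At a smooth non-degenerate minimum, specialised interpolation is faster [13]. The superlinear rates are asymptotic, and our constants were chosen to keep the proofs short. We have not tested the method numerically, and a floating-point version would need those constants to be tuned.

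## Appendix A: Proof of Lemma 3.3

Write $g=g_+$, and put
$$T_i=\prod_{l\ne i}\max(t_i,t_l)=t_0\cdots t_{i-1}\,t_i^{\,r-i}.$$
Since $\prod_{l\ne i}(1-\kappa^{|i-l|})\ge1-2\kappa/(1-\kappa)\ge\frac12$, we have $1/T_i\le|\beta_i|\le2/T_i$. Also $T_i\ge T_r$ and $t_i^r/T_i\le\kappa^i$. Hence
$$|\beta_i|\le2|\beta_r|,\qquad|\beta_i|t_i^r\le2\kappa^i,\qquad|\beta_r|^{-1}\le t_0\cdots t_{r-1}.\tag{A.1}$$
An $r$th divided difference annihilates $P_+$, so
$$\Big|\sum_i\beta_ig(t_i)\Big|\le M_r\sum_i|\beta_i|t_i^r\le3M_r.\tag{A.2}$$

For $i<r$ we have $(t_r-s)/(t_i-s)\le3\kappa^{r-i}$. The denominator of $Q(x^*+s)$ is therefore
$$\beta_r(t_r-s)^{-p}(1+\sigma'),\qquad|\sigma'|\le\frac{6\kappa}{1-\kappa}\le\frac12.$$

By the mean value theorem, $(1-s/t_i)^{-p}=1+\nu_is/t_i$ with $p(2/3)^{p+1}\le\nu_i\le p\,2^{p+1}$. The numerator of $Q(x^*+s)-f(x^*)$ is thus
$$\sum_i\beta_ig(t_i)+\frac{\beta_r\nu_rs}{t_r}\left[g(t_r)+\sum_{i<r}\frac{\beta_i\nu_it_r}{\beta_r\nu_rt_i}\,g(t_i)\right].$$
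We have $|g(t_i)-a_+|\le M_1\kappa$ and $t_r/t_i\le\kappa^{r-i}$. By (A.1), the expression in square brackets equals $a_++\sigma$ with $|\sigma|\le C(a_++M_1)\kappa$. Dividing by the denominator gives the stated expansion, with
$$\mu=\frac{\nu_r(1-s/t_r)^p}{1+\sigma'},\qquad E=\frac{(t_r-s)^p}{\beta_r(1+\sigma')}\sum_i\beta_ig(t_i).$$
The bounds on $\mu$ are immediate, and the bound on $E$ follows from (A.1) and (A.2). ∎

## Appendix B: Proof of Lemma 5.1

List the points of $Y$ as $y_1,y_2,\dots$ in order of distance from $y$. For each $i$, choose a coordinate in which $y$ and $y_i$ differ by $\rho_i$, and let $L_i(x)$ be that coordinate of $x-y_i$. Then $|L_i(y)|=\rho_i$, and the derivatives of $L_i^{q+1}$ of orders $0,\dots,q$ vanish at $y_i$.

*The case $k=\infty$.* Take the functions $x^\alpha/\alpha!$, indexed by multi-indices $\alpha$. By the Borel–Cantelli lemma, $\xi_\alpha=O(1+\sum_j\alpha_j)$ almost surely, so $G$ is entire.

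The polynomial $\prod_iL_i^{q+1}$ has degree $D\le(q+1)n$ and has modulus $e^{-A(y;Y)}$ at $y$. The absolute values of its monomial coefficients sum to at most $2^D$. Dividing it by $2^DD!\le e^{C_0(n+1)^2}$ gives the required $u$.

*The case $k<\infty$.* Fix a smooth function $\chi$ which equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. Take the functions
$$\psi_{j,v,\alpha}(x)=j^{-2}2^{-kj}\,(2^jx-v)^\alpha\,\chi(2^jx-v),$$
where $j\ge1$, $v\in\{0,\dots,2^j\}^d$, and $\alpha$ has degree less than $k$. For fixed $j$, these have $C^k$ norm $O(j^{-2})$ and supports of bounded overlap. The largest of their Gaussian coefficients is almost surely $O(\sqrt j)$ in modulus. Hence the series converges in $C^k$.

Let $a$ be the last index with $c_a>0$. Then $c_i=q+1$ for $i<a$, and $(q+1)(a-1)+c_a=k$. Choose $j$ with $\rho_a/8<2^{-j}\le\rho_a/4$, and $v$ with $|2^jy-v|\le1$. Put
$$u(x)=10^{-k}j^{-2}2^{-kj}\,\chi(2^jx-v)\prod_{i<a,\ i\le|Y|}\big(2^jL_i(x)\big)^{q+1}.$$
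The support of $u$ lies within distance $3\cdot2^{-j}<\rho_a$ of $y$, so it avoids every $y_i$ with $i\ge a$. At the remaining points of $Y$, the product vanishes to the required order.

Each factor $2^jL_i$ is a coordinate of $2^jx-v$ plus a constant of modulus at most $9$, and there are fewer than $k$ such factors, counted with multiplicity. So $u$ is a combination of the $\psi_{j,v,\alpha}$ whose coefficients have absolute sum at most $1$. Finally,
$$|u(y)|\ge10^{-k}j^{-2}\Big(\frac{\rho_a}8\Big)^k\prod_{i<a}\Big(\frac{\rho_i}{\rho_a}\Big)^{q+1}=80^{-k}j^{-2}e^{-A(y;Y)},$$
and $j\le3+\log_2(1/\rho_a)\le3(1+A(y;Y))$. ∎
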